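# LOCAL POLYNOMIAL REGRESSION WITH MANY SELECTION BIASED SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu (2000) found the asymptotic distribution of local polynomial estimators built on Vardi's nonparametric maximum likelihood estimator when the number $s$ of selection-biased samples is fixed. We let $s$ grow with the total sample size $N$, allowing samples of size one, any polynomial degree and any covariate dimension $d$. Under a quantitative overlap condition and local moment conditions, we obtain a linear expansion whose variance is Wu's variance plus a calibration term due to the unknown normalizing constants. Sharp thresholds follow when the response is bounded, the weights depend on the response only, and the density is bounded below and Hölder smooth of order $\beta$ in the covariate. For a chain of overlapping strata with $s=o(N^{1/2})$, Wu's limit law at bandwidth $h$ holds if and only if $s^2h^d\to0$, and the pointwise minimax rate is $N^{-\beta/(2\beta+d)}+sN^{-1/2}$. For balanced, well-connected designs with $s=o(N^{3/5})$, the law holds when $s^2h^d/N\to0$, and this order cannot be improved for the estimator. The second range includes designs in which Vardi's estimator of a mean is not root-$N$ consistent.

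*Key words and phrases:* Effective resistance, incidental parameters, local polynomials, minimax rate, nonparametric maximum likelihood estimator, selection-biased sample.

## 1. Introduction

Suppose that $Z=(Y,\mathbf X)\in R\times R^d$ has distribution $F$, and that we wish to estimate $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$. The data are $s$ independent samples of sizes $n_1,\dots,n_s$, with total size $N$. We list the observations as $Z_1,\dots,Z_N$ and attach to $Z_j$ the known weight function $w_j\ge0$ of its sample. Thus $Z_j$ has distribution $G_j$, where

$$dG_j=\frac{w_j}{W_j}\,dF,\qquad W_j=\int w_j\,dF\in(0,\infty),\tag{1.1}$$

and the $W_j$ are unknown. Many samples are present when studies with different entry criteria are pooled, or when the response is finely stratified. If each subject has its own truncation interval, then $s=N$.

The nonparametric maximum likelihood (NPML) estimator of $F$ is due to Vardi (1985). Its limit theory for fixed $s$ was developed by Gill, Vardi and Wellner (1988); see Li, Van Koten, Dinner and Thiede (2023) for dependent draws. Regression from one biased sample was studied by Ahmad (1995) and Cristóbal and Alcalá (2000). Wu (2000) treated local polynomials with a fixed number of samples, each of size proportional to $N$, and found a limit law that is unaffected by the estimation of the $W_j$. For doubly truncated data with i.i.d. truncation limits, see Moreira, de Uña-Álvarez and Meira-Machado (2016) and de Uña-Álvarez and Van Keilegom (2021).

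Finite-sample bounds for model (1.1) were given by Clémençon and Laforgue (2022), and for a related eigenvector estimator by Lee, Santana-Gijzen and Weare (2026). Closest to our technical setting is Micaletto (2026), who bounds the errors of estimated normalizing constants and describes their variances by effective resistances in an overlap graph. Resistances play the same role for paired comparisons (Hendrickx, Olshevsky and Saligrama (2020), Chen (2023), Han, Luo and Xu (2026)). We take the electrical viewpoint from this literature. We know of no limit theory for the regression smoother under general designs with growing $s$.

This article supplies such a theory. We replace the assumption of fixed $s$ by a condition on the overlap of the samples, and impose no continuity on the weights. Under local moment conditions we derive a linear expansion with an explicit additional variance, conditions for asymptotic normality, and a consistent variance estimate.

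With many samples, Wu's law can fail in two ways. Errors in the normalizing constants can accumulate along a poorly connected design and inflate the variance. They can also create a bias of the kind described by Neyman and Scott (1948). Take local linear fitting with $d=1$, $h\asymp N^{-1/5}$ and the regular response-stratified designs of Section 5. The first effect appears at $s\asymp N^{1/10}$ for a chain of strata, and no estimator avoids it. For well-connected designs Wu's law persists for all $s=o(N^{3/5})$, although Vardi's estimator can lose root-$N$ consistency once $s/N^{1/2}\to\infty$.

Section 2 describes the estimators and the overlap condition, Section 3 gives the asymptotic distributions, and Section 4 gives lower bounds. Section 5 compares two stratified designs. The proofs are in the appendices.

## 2. Estimation Methods

Unless stated otherwise, $F$, the weights, the kernel and the point $\mathbf x_0$ may depend on $N$. Positive constants $c$ and $C$ do not. We write $F\psi=\int\psi\,dF$ and $\|u\|_B^2=u^TBu$. The symbol $\circ$ denotes the entrywise product, functions act entrywise on vectors, and $B^+$ is the Moore–Penrose inverse.

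### 2.1. Nonparametric maximum likelihood estimates

Define

$$J=\Big(\frac1N\sum_j\frac{w_j}{W_j}\Big)^{-1},\qquad q_j=\frac{Jw_j}{NW_j},\qquad Q_j=q(Z_j),\qquad P=\sum_jE(Q_jQ_j^T),$$

where $q=(q_1,\dots,q_N)^T$ is a probability vector. We call $i$ and $k$ *adjacent* if $P_{ik}>0$. Vardi's identifiability conditions are as follows.

**A1:** (*Support*) $\sum_jw_j>0$ almost everywhere under $F$.

**A2:** (*Connectedness*) The adjacency graph is connected.

Since $\sum_jG_j=NF/J$ and $q_i\sum_jG_j=G_i$, we have $EQ_j=Pe_j$, where $e_j$ is the $j$th unit vector. The matrix $P$ is positive semidefinite and doubly stochastic. The null space of $L=I-P$ consists of the constant vectors, and $\|u\|_L^2=\frac12\sum_{i,k}P_{ik}(u_i-u_k)^2$.

The NPML estimator $\hat F$ puts mass $\hat p_j$ at $Z_j$, where

$$\hat p_j=\Big\{\sum_k\frac{w_k(Z_j)}{\hat W_k}\Big\}^{-1},\qquad \hat W_i=\sum_jw_i(Z_j)\hat p_j,\qquad\sum_j\hat p_j=1.\tag{2.1}$$

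Let $\hat q$ be $q$ with each $W_j$ replaced by $\hat W_j$, and let $\tilde L=\sum_j\{\operatorname{diag}\hat q(Z_j)-\hat q(Z_j)\hat q(Z_j)^T\}$.

### 2.2. Local polynomials

Fix a degree $p\ge0$. Let $K_h=h^{-d}K\{(\mathbf x-\mathbf x_0)/h\}$, and let $U$ be the vector of monomials $U_k=\{(\mathbf x-\mathbf x_0)/h\}^k$ over multi-indices with $|k|\le p$. Wu's estimator is

$$\hat\alpha=\hat S^{-1}\hat F(K_hUY),\qquad\hat S=\hat F(K_hUU^T),$$

and $k!\,h^{-|k|}\hat\alpha_k$ estimates $\partial^km(\mathbf x_0)$. Let $\alpha$ and $S$ be the same quantities with $F$ in place of $\hat F$. Put

$$K^*=S^{-1}UK_h,\qquad\Psi=K^*(Y-U^T\alpha).$$

Then $F(K^*U^T)=I$ and $F\Psi=0$. The vector $\alpha=F(K^*m)$ carries the ordinary smoothing bias and does not involve the weights.

With $\hat\Psi=\hat S^{-1}UK_h(Y-U^T\hat\alpha)$, our variance estimate is

$$\hat\Sigma=\sum_j\hat p_j^2\,\hat\Psi(Z_j)\hat\Psi(Z_j)^T+\hat F(\hat\Psi\hat q^T)\,\tilde L^+\,\hat F(\hat q\hat\Psi^T).$$

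### 2.3. Measuring overlap

The matrix $M=L^+P$ is the covariance of the linearized errors of the $\log\hat W_j$, up to a common shift. We measure its size globally and between adjacent observations by

$$\rho=\frac1N+\operatorname*{ess\,sup}_z|L^+q(z)|_\infty,\qquad r=\operatorname*{ess\,sup}_z|q(z)|_\infty+\max_{P_{ik}>0}|M(e_i-e_k)|_\infty.$$

Put $\eta=N^{1/2}r$.

**A3:** (*Overlap*) $\Delta=\rho(1+\eta^4)\to0$.

To check A3, join samples $a\ne b$ by the conductance $c_{ab}=\sum_{i\in a,k\in b}P_{ik}$. Let $R_{ab}$ be the effective resistance in this network. Let $\gamma$ be the smallest positive eigenvalue of $L$, and let $s_*=N\operatorname{ess\,sup}|q|_\infty$. Note that $s_*\le N/\min_an_a$, which is $s$ for equal sample sizes.

**Proposition 2.1.** *Assume* A1 *and* A2.

(a) *If $s\ge2$, then $\rho\le2\max R_{ab}$ and $r\le3\max_{c_{ab}>0}R_{ab}$.*

(b) *We have $r\le4\rho\le12s_*/(N\gamma)$. Hence* A3 *holds if $s_*/\gamma=o(N^{3/5})$, and $\eta\to0$ if $s_*/\gamma=o(N^{1/2})$.*

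**Proof.** See Appendix B.

For example, if $c\le w_j\le C$ for all $j$, then $s_*\le(C/c)^2$ and $\gamma\ge(c/C)^2$. In that case A3 holds for every $s\le N$.

## 3. Asymptotic Properties

Let $f_X$ be the density of $\mathbf X$, let $\mathcal W=\{\mathbf x:K_h(\mathbf x)f_X(\mathbf x)>0\}$, and let $\delta(\mathbf x)=E[J(Z)\{Y-m(\mathbf x)\}^2|\mathbf X=\mathbf x]$.

**A4:** (a) $0\le K\le C$, $K$ vanishes outside a fixed ball, $h\to0$ and $Nh^d\to\infty$.

(b) $f_X\le C$ on $\mathcal W$, the eigenvalues of $S$ are at least $c$, and $\sup_{\mathcal W}|m-m(\mathbf x_0)|\to0$.

(c) For a fixed $\epsilon>0$ and all $\mathbf x\in\mathcal W$, we have $\delta(\mathbf x)\ge c$ and $E\{|Y|+(1+|Y|)^{2+\epsilon}J^{1+\epsilon}|\mathbf X=\mathbf x\}\le C$.

These conditions allow boundary points. Since $K$ may vary with $N$, they also allow bandwidth matrices with bounded condition number. Define

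$$\Sigma_{\rm loc}=N^{-1}F(J\Psi\Psi^T),\qquad\Sigma_{\rm cal}=F(\Psi q^T)L^+F(q\Psi^T),\qquad\Sigma=\Sigma_{\rm loc}+\Sigma_{\rm cal},$$

and $\tau^2=\operatorname{tr}\Sigma_{\rm cal}$. The algebraic form of $\Sigma$ is familiar from the theory for fixed $s$ (Gill, Vardi and Wellner (1988)).

**Theorem 3.1.** *Suppose that* A1–A4 *hold. With probability tending to one,* (2.1) *has a unique solution and $\hat S$ is invertible.*

(a) *The matrix $\Sigma_{\rm loc}=\{1+o(1)\}N^{-1}F(\delta K^*K^{*T})$ has eigenvalues of exact order $(Nh^d)^{-1}$, and $\tau^2=O(\rho)$. Moreover,*

$$\hat\alpha-\alpha=T+o_p\{(\operatorname{tr}\Sigma)^{1/2}\}+O_p(\eta\tau+r),\tag{3.1}$$

*where $T$ is a sum of independent centered vectors, $\operatorname{cov}(T)=\Sigma$, and $\Sigma^{-1/2}T\to\mathcal N(0,I)$ in distribution.*

(b) *Suppose also that $\eta\tau+r=o\{(\operatorname{tr}\Sigma)^{1/2}\}$, which is true whenever $\eta\to0$. For unit vectors $t$ with $t^T\Sigma t\ge c\operatorname{tr}\Sigma$,*

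$$\frac{t^T(\hat\alpha-\alpha)}{(t^T\Sigma t)^{1/2}}\to\mathcal N(0,1)\ \text{ in distribution},\qquad\frac{t^T\hat\Sigma t}{t^T\Sigma t}\to1\ \text{ in probability}.$$

**Proof.** See Appendix B.

We say that *Wu's law* holds if $\Sigma_{\rm loc}^{-1/2}(\hat\alpha-\alpha)\to\mathcal N(0,I)$ in distribution.

**Theorem 3.2.** *Suppose that* A1–A4 *hold.*

(a) *Wu's law holds if $Nh^d\{(1+\eta^2)\tau^2+r^2\}\to0$.*

(b) *If $\eta\to0$, then Wu's law holds if and only if $Nh^d\tau^2\to0$.*

**Proof.** See Appendix B.

**Remark 3.1.** Let $F$, $s$ and the weights be fixed, with $n_a/N\to\lambda_a>0$. Proposition 2.1 gives $\rho+r=O(N^{-1})$, so Wu's law holds for every bandwidth satisfying A4. For $d=1$ and Wu's continuity and smoothness conditions, $\Sigma_{\rm loc}$ and the Taylor expansion of $F(K^*m)$ reduce to the variance and bias in Theorem 3.1 of Wu (2000). We thus recover the normal limit in Theorem 3.2 of that paper. Our moment condition A4(c) is conditional and involves $J$, whereas Wu's is unconditional. Some condition on $J$ is needed to make $\delta$ finite.

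**Remark 3.2.** Our limits are in distribution, and we do not claim convergence of the moments of $\hat\alpha$. Nor do we claim that A3 is necessary for every design. For chains of strata, Theorem 5.1 shows that it cannot be relaxed.

## 4. Lower Bounds

In this section and the next, $Z\in[0,1]^{1+d}$ and the weights depend on $y$ only. The point $\mathbf x_0$ is fixed and interior, and $K$ is a fixed bounded probability density with compact support.

Fix $\beta>0$ and take $p=\lceil\beta\rceil-1$. Let $\|\cdot\|_\beta$ be the usual Hölder norm, which bounds the derivatives up to order $p$ and the $(\beta-p)$-Hölder constants of those of order $p$. Let $\mathcal F_\Lambda$ be the class of distributions with a density satisfying $f\ge1/\Lambda$ and $\|f(y,\cdot)\|_\beta\le\Lambda$ for every $y$. No smoothness in $y$ is assumed. Put

$$A_0=E[\{Y-m(\mathbf x_0)\}q(Y)|\mathbf X=\mathbf x_0],\qquad\tau_0^2=A_0^TL^+A_0,\qquad\varepsilon_N=N^{-\beta/(2\beta+d)}+\tau_0.$$

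**Theorem 4.1.** *Let $F\in\mathcal F_\Lambda$ satisfy* A1, A2, *$c\le J\le C$, $\rho\to0$ and $\eta\to0$. Take $h=N^{-1/(2\beta+d)}$.*

(a) *$\hat\alpha_0-m(\mathbf x_0)=O_p(\varepsilon_N)$.*

(b) *There are $c'>0$ and $F'\in\mathcal F_{2\Lambda}$, whose density ratio to $F$ tends uniformly to one, such that every estimator $\tilde m$ satisfies*

$$\liminf_N\max_{G\in\{F,F'\}}\Pr\nolimits_G\{|\tilde m-m_G(\mathbf x_0)|\ge c'\varepsilon_N\}\ge c'.$$

(c) *Suppose that $N^{\beta/(2\beta+d)}\tau_0\to\infty$. There is a family $F_t$ with $F_0=F$, contained in $\mathcal F_{2\Lambda}$ for bounded $t$ and large $N$, with the following property. For every bounded, continuous, even loss $\mathcal L\ge0$ that is nondecreasing on $[0,\infty)$, and every estimator $\tilde m$,*

$$\sup_{t_0}\liminf_N\sup_{|t|\le t_0}E_t\,\mathcal L\Big(\frac{\tilde m-m_{F_t}(\mathbf x_0)}{\tau_0}\Big)\ge E\mathcal L\{\mathcal N(0,1)\}.$$

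*Equality holds for $\tilde m=\hat\alpha_0$.*

**Proof.** See Appendix C.

For these designs, then, no estimator removes the calibration term. When that term dominates, the NPML local polynomial attains the best constant.

## 5. Comparison of Two Stratified Designs

In the *chain design*, $[0,1]$ is cut into consecutive intervals $I_0,\dots,I_s$ of equal length. Sample $a$ consists of $N/s$ draws conditioned on $Y\in I_{a-1}\cup I_a$. Put $\Phi(y)=\int_0^y\{t-m(\mathbf x_0)\}f(t|\mathbf x_0)\,dt$.

**Theorem 5.1.** *Consider the chain design with $s\to\infty$ and $F\in\mathcal F_\Lambda$, $\Lambda\ge2$.*

(a) *Let $s^2/N\to0$, $h\to0$ and $Nh^d\to\infty$. Then $\tau_0^2\asymp s^2/N$ and*

$$\frac{\hat\alpha_0-\alpha_0}{\{(\Sigma_{\rm loc})_{00}+\tau_0^2\}^{1/2}}\to\mathcal N(0,1)\quad\text{in distribution}.$$

*Wu's law holds if and only if $s^2h^d\to0$. If $F$ is fixed and $Y$ has a continuous density, then $\tau_0^2\sim4s^2N^{-1}\int_0^1\Phi^2$.*

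(b) *If $s^2/N\to0$, the minimax rate in probability for $m(\mathbf x_0)$ over $\mathcal F_\Lambda$ is $N^{-\beta/(2\beta+d)}+sN^{-1/2}$. It is attained by $\hat\alpha_0$ with $h=N^{-1/(2\beta+d)}$.*

(c) *If $s^2/N\not\to0$, no estimator of $m(\mathbf x_0)$ is uniformly consistent over $\mathcal F_\Lambda$.*

In the *star design*, $[0,1/2)$ is cut into $s'$ equal intervals $I_1,\dots,I_{s'}$. Sample $a$ consists of $n$ draws conditioned on $Y\in I_a\cup(I_a+1/2)$. A central sample consists of $s'n$ draws conditioned on $Y<1/2$. Thus $s=s'+1$ and $N=2s'n$.

**Theorem 5.2.** *Let $h\to0$ and $Nh^d\to\infty$.*

(a) *Consider any design satisfying* A1 *and* A2 *with $F\in\mathcal F_\Lambda$, $c\le J\le C$ and $\gamma\ge c$. Wu's law holds if $s_*=o(N^{3/5})$ and $s_*^2h^d/N\to0$.*

(b) *For uniform $F$, the star design has $2/3\le J\le2$, $\gamma\ge1/3$ and $s_*=2s'$. If $s\to\infty$ and $n/\log N\to\infty$, then*

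$$\hat FY-FY=\{1+o_p(1)\}\frac{s}{2N}+O_p(N^{-1/2}),$$

$$\hat\alpha_0-m(\mathbf x_0)=\{1+o_p(1)\}\frac{s}{2N}+O_p\{(Nh^d)^{-1/2}\}.$$

*In particular, Wu's law then fails if $s^2h^d/N\to\infty$.*

**Proof of Theorems 5.1 and 5.2.** See Appendix C.

**Remark 5.1.** For $d=1$, $p=1$ and $h\asymp N^{-1/5}$, both conditions in Theorem 5.2(a) read $s_*=o(N^{3/5})$. Take the star design with $s=N^{\upsilon}$ and $1/2<\upsilon<3/5$. The smoother obeys Wu's law, while $N^{1/2}(\hat FY-FY)\to\infty$ in probability. So Theorem 3.2(a) covers designs for which there is no root-$N$ central limit theorem for $\hat F$.

## Appendix A

Assume A1–A3. Let $\Pi=N^{-1}\mathbf 1\mathbf 1^T$ and $\Gamma=L^++\rho\mathbf 1\mathbf 1^T$. For a real function $\psi$ with $F(J\psi^2)<\infty$, define

$$A=F(\psi q),\qquad\sigma^2=F(J\psi^2)/N,\qquad\tau(\psi)^2=A^TL^+A,\qquad\nu=\sigma+\|A\|_\Gamma,$$

$$\varphi_j=J(Z_j)\psi(Z_j)/N,\qquad\phi=J\psi/N+A^TL^+q,\qquad T(\psi)=\sum_j\{\phi(Z_j)-E\phi(Z_j)\}.$$

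Then $\|A\|_\Gamma^2=\tau(\psi)^2+\rho(F\psi)^2$, $\sum_jE\varphi_j^2=\sigma^2$, and $\sum_jE|\varphi_j|=F|\psi|\le N^{1/2}\sigma$. Let

$$\hat V(\psi)=\sum_j\hat p_j^2\psi(Z_j)^2+\|\hat F(\psi\hat q)\|_{\tilde L^+}^2.$$

**Proposition A.1.** *With probability tending to one,* (2.1) *has a unique solution. There is a random $\kappa>0$, not depending on $\psi$, such that for every sequence of such functions $\psi$,*

$$\kappa\hat F\psi-F\psi=T(\psi)+O_p(\Delta^{1/2}\nu+\eta\|A\|_\Gamma+rF|\psi|),\tag{A.1}$$

$$\kappa^2\hat V(\psi)=\sum_j\varphi_j^2+\tau(\psi)^2+o_p(\nu^2).\tag{A.2}$$

The proof uses some preliminary bounds and three lemmas. Put

$$H_j=\operatorname{diag}Q_j-Q_jQ_j^T,\qquad\hat L=\sum_jH_j,\qquad B_j=(L^+)^{1/2}H_j(L^+)^{1/2},$$

$$\xi_j=L^+(Q_j-EQ_j),\qquad\xi=\sum_j\xi_j.$$

Then $E\hat L=L$ and $\operatorname{cov}(\xi)=L^+(P-P^2)L^+=M=L^+-I+\Pi$.

From $Me_k=EL^+Q_k$ we get $|M_{ik}|\le\rho$, and from $q=LL^+q+N^{-1}\mathbf 1$ we get $|q|_\infty\le2\rho$. Hence $r\le4\rho$. By A3, $N^2r^5\to0$, and so $r\log N\to0$.

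Almost surely, the support of $Q_j$ contains $j$ and consists of pairwise adjacent indices. Also

$$\xi_j=M(Q_j-e_j)+Q_j-N^{-1}\mathbf 1,\qquad H_j=\tfrac12\sum_{i,k}Q_{ji}Q_{jk}(e_i-e_k)(e_i-e_k)^T.$$

It follows that

$$|\xi_j|_\infty\le r,\qquad\|\xi_j\|_L^2\le2r,\qquad\operatorname{tr}(H_jM)\le r,\qquad\|B_j\|\le\|H_j\|+\operatorname{tr}(H_jM)\le r.\tag{A.3}$$

Since $q^TL^+q\le\rho$, we also have

$$|q^Tu|\le\rho^{1/2}\|u\|_L\quad(u\perp\mathbf 1),\qquad\tau(\psi)\le\rho^{1/2}F|\psi|.\tag{A.4}$$

The $B_j$ are independent and positive semidefinite, have norm at most $r$, and their means sum to the identity on $\mathbf 1^\perp$. The matrix Chernoff inequality (Tropp (2012)) therefore gives $\Pr(\|\sum_j(B_j-EB_j)\|>t)\le2Ne^{-t^2/(3r)}$ for $0<t<1$. Thus $\hat L=\{1+o_p(1)\}L$ as quadratic forms.

For adjacent $i$ and $k$, the difference $\xi(i)-\xi(k)$ is a sum of independent centered terms bounded by $2r$, with total variance at most $2r$. Bernstein's inequality and a fourth moment calculation give

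$$\omega=\max_{P_{ik}>0}|\xi(i)-\xi(k)|=o_p(1),\qquad E(\Omega_j|Z_j)\le Cr^2,\tag{A.5}$$

where $\Omega_j=\sum_iQ_{ji}\{\xi(i)-Q_j^T\xi\}^4\ge(\xi^TH_j\xi)^2$. In particular, $|\sum_jQ_j-\mathbf 1|_\infty=|L\xi|_\infty\le\omega$.

With $\theta_i=\log(W_i/\hat W_i)$, equations (2.1) are the stationarity equations of the convex function

$$\ell(\theta)=\sum_j\log(Q_j^Te^\theta)-\mathbf 1^T\theta.$$

This formulation goes back to Gill, Vardi and Wellner (1988). The function $\ell$ is invariant under constant shifts. Writing $Q_j^\theta=Q_j\circ e^\theta/Q_j^Te^\theta$, we have $\nabla\ell=\sum_jQ_j^\theta-\mathbf 1$. The Hessian is $\hat L$ with $Q_j^\theta$ in place of $Q_j$.

**Lemma A.1.** *With probability tending to one, $\ell$ has a minimizer $\hat\theta=-\xi+u$, unique up to shifts, with $\|u\|_L=O_p(\eta)$ and $|u|_\infty=o_p(1)$. Moreover $\tilde L=\{1+o_p(1)\}L$.*

**Proof.** We first bound the dual norm of

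$$\nabla\ell(-\xi)=(L-\hat L)\xi+\sum_j(Q_j^{-\xi}-Q_j+H_j\xi).$$

Put $\tilde B_j=B_j-EB_j$ and $x_l=L^{1/2}\xi_l$. Then $(L^+)^{1/2}(\hat L-L)\xi=\sum_{j,l}\tilde B_jx_l$. Off-diagonal terms with different unordered pairs $\{j,l\}$ are orthogonal, so their sum has second moment at most

$$2\sum_jE\operatorname{tr}(B_j^2L^{1/2}ML^{1/2})\le2r\sum_jE\operatorname{tr}(H_jM)\le2\eta^2.$$

The diagonal sum has total variance at most $2Nr^3$. Its mean satisfies, for unit vectors $t$,

$$t^T\sum_jEB_jx_j\le\Big(\sum_jEt^TB_jt\Big)^{1/2}\Big(\sum_jEx_j^TB_jx_j\Big)^{1/2}\le2^{1/2}\eta.$$

When $\omega\le1$, Taylor's formula gives $|t^T(Q_j^{-\xi}-Q_j+H_j\xi)|\le C(t^TH_jt)^{1/2}\Omega_j^{1/2}$ for all $t$. Summing over $j$ and using (A.5), we obtain $\|\nabla\ell(-\xi)\|_{L^+}=O_p(\eta)$.

Now let $u^*$ minimize $\ell(-\xi+\cdot)$ over the cube $[-1,1]^N$. On this cube, the nonzero entries of $Q_j^\theta$ and $Q_j$ have ratios between $e^{-\omega-2}$ and $e^{\omega+2}$. So the Hessian dominates $cL$ with probability tending to one. Comparison with the value at zero gives $\|u^*\|_L=O_p(\eta)$.

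Let $u=u^*-\Pi u^*$. By (A.3), (A.4) and A3,

$$\max_j\sum_iQ_{ji}u_i^2\le(\rho+r)\|u\|_L^2=o_p(1).$$

As $|u|_\infty\le2$, this gives $Q_j^Te^u=1+o_p(1)$ uniformly in $j$. With (A.5), we conclude that

$$\partial_i\ell(-\xi+u^*)=e^{u_i}\{1+o_p(1)\}-1\quad\text{uniformly in }i.$$

If $u_i>0$, then $u_i^*>-1$, and optimality forces $\partial_i\ell\le0$. If $u_i<0$, it forces $\partial_i\ell\ge0$. Hence $|u|_\infty=o_p(1)$.

Therefore $u$ is an interior minimizer over the cube, and by convexity a global one. The nonzero entries of $Q_j^{\hat\theta}$ and $Q_j$ have ratios $1+o_p(1)$ uniformly, so $\tilde L=\nabla^2\ell(\hat\theta)=\{1+o_p(1)\}L$. This also proves uniqueness. ∎

We next replace $e^\xi$ by the entrywise product $\zeta=\prod_j(\mathbf 1+\xi_j)$. This product has mean $\mathbf 1$ and an explicit Hoeffding decomposition.

**Lemma A.2.** *For a suitable $\kappa$, the vector $v=(\kappa\hat W_i/W_i)_i$ equals $\zeta\circ(\mathbf 1+y)$, where $y\perp\mathbf 1$, $\|y\|_L=O_p(\eta)$ and $|y|_\infty=o_p(1)$.*

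**Proof.** Write

$$u'=\log\zeta-\xi=-\tfrac12\sum_j\xi_j^2+\sum_j\chi(\xi_j),$$

where $\chi(0)=0$ and $|\chi'(x)|\le2x^2$ for $|x|\le1/2$. The last sum has supremum norm $O(Nr^3)=o(1)$ and $L$-norm $O(Nr^{5/2})=o(\eta)$.

The mean of $\sum_j\xi_j^2$ is the vector $(M_{ii})_i$. Its entries are at most $\rho$. For adjacent $i$ and $k$,

$$|M_{ii}-M_{kk}|=|(e_i+e_k)^TM(e_i-e_k)|\le2r,$$

so its squared $L$-norm is at most $2\eta^2$. The centered sum has expected squared $L$-norm at most $8Nr^3$. By Hoeffding's inequality, its supremum norm is $O_p\{r^2(N\log N)^{1/2}\}=o_p(1)$.

Thus $\|u'\|_L=O_p(\eta)$ and $|u'|_\infty=o_p(1)$. Since $e^{-\hat\theta}=\zeta\circ e^{-u-u'}$, it remains to divide $e^{-u-u'}$ by the average of its entries. ∎

**Lemma A.3.** *For $\mathcal S\subset\{1,\dots,N\}$, let $\xi_{\mathcal S}=\prod_{j\in\mathcal S}\xi_j$. For every fixed vector $b$ and every $k\ge0$,*

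$$\sum_{|\mathcal S|=k}E\|b\circ\xi_{\mathcal S}\|_\Gamma^2\le\frac{(10\rho)^k}{k!}\|b\|_\Gamma^2.$$

**Proof.** We have $\Gamma=I+M+(\rho-N^{-1})\mathbf 1\mathbf 1^T$ and $\Gamma^{-1}=L+\mathbf 1\mathbf 1^T/(\rho N^2)$. In the positive semidefinite order, it follows that

$$\Gamma\circ M\preceq\rho(I+M)+M\circ M\preceq\rho\Gamma+M\circ M.$$

Let $x$ be a column of $M$. Then $|x|_\infty\le\rho$. Since $LM=P-\Pi$, we have $|Lx|_1\le2$ and $\|x\|_L^2\le2\rho$. The identity

$$(Lx^2)_i=2x_i(Lx)_i-\sum_lP_{il}(x_i-x_l)^2$$

gives $|Lx^2|_1\le8\rho$, and hence $|\Gamma^{-1}x^2|_1\le9\rho$. Every column of $\Gamma^{-1}(M\circ M)$ thus has $\ell_1$-norm at most $9\rho$, which bounds its eigenvalues. Therefore $M\circ M\preceq9\rho\Gamma$, and

$$\sum_jE\|b\circ\xi_j\|_\Gamma^2=b^T(\Gamma\circ M)b\le10\rho\|b\|_\Gamma^2.$$

The lemma follows by induction: condition on $\xi_{\mathcal S\setminus\{j\}}$, and note that a set of size $k$ arises from $k$ choices of $j$. ∎

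**Proof of Proposition A.1.** Let $v_j^+=Q_j^Tv$ and $v_j^-=1/Q_j^Tv^{-1}$. Then $\kappa\hat F\psi=\sum_j\varphi_jv_j^-$. With $\hat A=\sum_j\varphi_jQ_j$, which has mean $A$,

$$\kappa\hat F\psi=\hat A^T\zeta+(\hat A\circ\zeta)^Ty-\sum_j\varphi_j(v_j^+-v_j^-).\tag{A.6}$$

*The last term.* With probability tending to one,

$$1\le\frac{v_j^+}{v_j^-}=\sum_{i,k}Q_{ji}Q_{jk}\cosh(\hat\theta_i-\hat\theta_k)\le1+C(\xi^TH_j\xi+u^TH_ju),$$

and $v_j^+\le2Q_j^T\zeta$. Independence and $M_{ii}\le\rho$ give $E\{(Q_j^T\zeta-1)^2|Z_j\}\le C\rho$, so $\sum_j(\varphi_jv_j^+)^2=O_p(\sigma^2)$. By (A.5), the terms $\xi^TH_j\xi$ contribute $O_p(rF|\psi|)$. For the other terms, use the Cauchy–Schwarz inequality and

$$\sum_j(u^TH_ju)^2\le r\|u\|_L^2\,u^T\hat Lu=O_p(r\eta^4).$$

Hence

$$\sum_j|\varphi_j|(v_j^+-v_j^-)=O_p(rF|\psi|+\Delta^{1/2}\sigma).\tag{A.7}$$

*The first two terms.* Put $b_j=\varphi_jQ_j-E\varphi_jQ_j$, $d_j=E(b_j\circ\xi_j)$ and $\zeta^{(j)}=\prod_{l\ne j}(\mathbf 1+\xi_l)$. Then $\hat A\circ\zeta=\hat A+A\circ\xi+\mathcal R$, where

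$$\mathcal R=A\circ(\zeta-\mathbf 1-\xi)+\sum_jb_j\circ(\zeta^{(j)}-\mathbf 1)+\sum_j(b_j\circ\xi_j-d_j)\circ\zeta^{(j)}+\sum_jd_j\circ\zeta^{(j)}.$$

The formula for $\Gamma$ shows that $\|q\circ x\|_\Gamma\le2\rho^{1/2}|x|_\infty$ for all $x$. Consequently,

$$\sum_jE\|b_j\|_\Gamma^2\le16\rho\sigma^2,\qquad\sum_jE\|b_j\circ\xi_j\|_\Gamma^2\le16\rho r^2\sigma^2,\qquad\sum_j\|d_j\|_\Gamma\le2\rho^{1/2}rF|\psi|.$$

Expand the products in $\mathcal R$. If each $g_j$ is a centered function of $Z_j$, the terms $g_j\circ\xi_{\mathcal S}$ with $j\notin\mathcal S$ are orthogonal for different sets $\mathcal S\cup\{j\}$. Each set of size $k+1$ occurs $k+1$ times. By Lemma A.3, the terms with $|\mathcal S|=k$ therefore contribute at most

$$(k+1)\frac{(10\rho)^k}{k!}\sum_jE\|g_j\|_\Gamma^2$$

to the second moment. This handles the second and third parts of $\mathcal R$. Lemma A.3 handles the first part directly, and the fourth after Minkowski's inequality. We obtain

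$$E\|\mathcal R\|_\Gamma^2\le C\rho\{\rho\nu^2+r^2(F|\psi|)^2\}.$$

Now $\mathbf 1^T(\hat A+A\circ\xi)=F\psi+T(\psi)$ and $|\mathbf 1^T\mathcal R|\le\rho^{-1/2}\|\mathcal R\|_\Gamma$. So

$$\hat A^T\zeta=F\psi+T(\psi)+O_p(\rho^{1/2}\nu+rF|\psi|).$$

The same bounds give

$$\|\hat A\circ\zeta-A\|_\Gamma=O_p\{\rho^{1/2}(\nu+rF|\psi|)\}=O_p(\Delta^{1/2}\nu),\tag{A.8}$$

because $rF|\psi|\le\eta\sigma$. Since $y\perp\mathbf 1$, we have $|(\hat A\circ\zeta)^Ty|\le\|\hat A\circ\zeta\|_\Gamma\|y\|_L$. Substituting these estimates and (A.7) in (A.6), and using $\rho\eta^2\le\Delta$, proves (A.1).

*Proof of* (A.2). Uniformly in $j$, $v_j^-=\{1+o_p(1)\}Q_j^T\zeta$. Hence $\sum_j\varphi_j^2(v_j^--1)^2=o_p(\sigma^2)$, which deals with the first part of $\hat V$.

For the second part, put $\tilde A=\kappa\hat F(\psi\hat q)=\sum_j\varphi_jv_j^-Q_j^{\hat\theta}$. By Lemma A.1, it suffices to show that $t^T(\tilde A-A)=o_p(\nu)$ uniformly over $t\perp\mathbf 1$ with $\|t\|_L\le1$.

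We have $\hat A\circ v=\sum_j\varphi_jv_j^+Q_j^{-\hat\theta}$. Uniformly in $j$ and $t$,

$$|t^T(Q_j^{\pm\hat\theta}-Q_j)|\le o_p(1)(t^TH_jt)^{1/2},\qquad|t^TQ_j^{\hat\theta}|=O_p(\rho^{1/2}).$$

The Cauchy–Schwarz inequality and (A.7) then give $t^T(\tilde A-\hat A\circ v)=o_p(\sigma)$. Next,

$$|t^T(\hat A\circ v-\hat A\circ\zeta)|\le\|\hat A\circ\zeta\|_\Gamma\,\|y\circ t\|_{\Gamma^{-1}}.$$

The squared $L$-norm is the sum over $j$ of the expected variances under the probability vectors $Q_j$. Splitting $t$ into $t-(Q_j^Tt)\mathbf 1$ and $(Q_j^Tt)\mathbf 1$ gives

$$\|y\circ t\|_L\le|y|_\infty+\rho^{1/2}\|y\|_L=o_p(1).$$

Also $\|L^+\|\le1+\operatorname{tr}M\le2N\rho$, so $|y^Tt|/N\le2\rho\|y\|_L$. Thus $\|y\circ t\|_{\Gamma^{-1}}=o_p(1)$, and (A.8) completes the proof. ∎

## Appendix B

**Proof of Proposition 2.1.** (a) Let $\mu_a$ be the uniform probability vector on sample $a$. The vector $L^+(\mu_a-\mu_b)$ is constant on samples and has mean zero. It is the potential of a unit current from $a$ to $b$. By the maximum principle its supremum norm is at most $R_{ab}$. Also $R_{ab}\ge1/\sum_{b'\ne a}c_{ab'}\ge1/n_a$.

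Since $q-N^{-1}\mathbf 1$ is a convex combination of the vectors $\mu_a-\mu_b$, the bound for $\rho$ follows. For $i\in a$ and $k\in b$,

$$M(e_i-e_k)=L^+(\mu_a-\mu_b)-\mu_a+\mu_b.$$

Together with $|q|_\infty\le1/\min_an_a$, this bounds $r$.

(b) The inequality $r\le4\rho$ was proved in Appendix A without using A3. Write $L^+q=q-N^{-1}\mathbf 1+PL^+q$. Both $q$ and $Pe_i$ have squared Euclidean norm at most $s_*/N$, so $|PL^+q|_\infty\le s_*/(N\gamma)$. As $s_*\ge1\ge\gamma$, we get $\rho\le3s_*/(N\gamma)$. ∎

**Proof of Theorem 3.1.** Under A4 we have $|K^*|\le CK_h$, $F|K^*|=O(1)$, $F|\Psi|=O(1)$ and $\sup_{\mathcal W}|U^T\alpha-m|\to0$. Hölder's inequality and A4(c) bound $E\{J(1+|Y|)^2|\mathbf X=\mathbf x\}$ on $\mathcal W$. This gives the formula for $\Sigma_{\rm loc}$ and the upper bound on its eigenvalues. The lower bound follows from

$$(t^TSt)^2\le F\{K_h^2(t^TU)^2\}\,F\{1_{\mathcal W}(t^TU)^2\}\le Ch^d|t|^2F\{K_h^2(t^TU)^2\}.$$

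By (A.4), $\tau^2=O(\rho)$.

If $F\psi=0$, then $E\phi(Z_j)=(A+PL^+A)_j=(L^+A)_j$. For any $g$ with $F(g^2/J)<\infty$, it follows that

$$\sum_j\operatorname{cov}\{\phi(Z_j),g(Z_j)\}=F(\psi g).\tag{B.1}$$

Hence $T=(T(\Psi_k))_k$ has covariance $\Sigma$. For $\psi=t^T\Psi$ with $|t|=1$, the $j$th summand of $T(\psi)$ is $\varphi_j-E\varphi_j+A^T\xi_j$. By A4(c) and (A.3),

$$\sum_jE|\varphi_j|^{2+\epsilon}\le C(Nh^d)^{-1-\epsilon}=o(\sigma^{2+\epsilon}),\qquad\sum_jE|A^T\xi_j|^{2+\epsilon}\le(2r)^{\epsilon/2}\tau(\psi)^{2+\epsilon}.$$

Lyapounov's condition thus holds along every sequence of directions $t$, which proves the normal limit for $T$. The first bound also gives $\sum_j\varphi_j^2/\sigma^2\to1$ in probability.

The normal equations for $\hat\alpha$ can be written as

$$(I+D)(\hat\alpha-\alpha)=\kappa\hat F\Psi,\qquad D=\kappa\hat F(K^*U^T)-I.\tag{B.2}$$

For an entry $\psi$ of $K^*U^T$, we have $\sigma^2=O\{(Nh^d)^{-1}\}$, $\|A\|_\Gamma=O(\rho^{1/2})$ and $\operatorname{var}T(\psi)\le2\nu^2$. So (A.1) gives $D=o_p(1)$. Applying (A.1) to the entries of $\Psi$ proves (3.1).

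If $\eta\to0$, then $\eta\tau=o(\tau)$ and $r=o(N^{-1/2})$, so the condition in (b) holds. Under that condition, the normal limit follows from (3.1). Finally,

$$\hat\Psi=\kappa(I+D)^{-1}\{\Psi-K^*U^T(\hat\alpha-\alpha)\},$$

and $\hat V^{1/2}$ is a seminorm. By (A.2), $\kappa\hat V^{1/2}$ is $o_p(1)$ at the entries of $K^*U^T$ and $O_p\{(\operatorname{tr}\Sigma)^{1/2}\}$ at those of $\Psi$. Therefore

$$(t^T\hat\Sigma t)^{1/2}=\kappa\hat V(t^T\Psi)^{1/2}+o_p\{(\operatorname{tr}\Sigma)^{1/2}\}=(t^T\Sigma t)^{1/2}+o_p\{(\operatorname{tr}\Sigma)^{1/2}\}.\qquad∎$$

**Proof of Theorem 3.2.** Under the condition in (a), $\Sigma=\{1+o(1)\}\Sigma_{\rm loc}$ and both remainders in (3.1) are $o_p\{(Nh^d)^{-1/2}\}$. This proves (a). It also proves sufficiency in (b), since $Nh^dr^2=h^d\eta^2$.

For necessity, suppose that $Nh^d\tau^2\ge c$ along a subsequence. Choose $k$ to maximize $(\Sigma_{\rm cal})_{kk}$. Then $\Sigma_{kk}\ge c'\operatorname{tr}\Sigma$ and $\Sigma_{kk}\ge(1+c')(\Sigma_{\rm loc})_{kk}$ for some $c'>0$. The limit in Theorem 3.1(b) for this coordinate contradicts Wu's law. ∎

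## Appendix C

**Proof of Theorem 4.1.** Condition A4 holds. Since $\eta\to0$, the remainder in (A.1) is $o_p(\nu)$.

(a) As $F(K^*U^T)=I$, every function $G$ of $\mathbf x$ satisfies

$$F(K_k^*G)=h^{|k|}\partial^kG(\mathbf x_0)/k!+O(h^\beta\|G\|_\beta).\tag{C.1}$$

In particular, $|U^T\alpha-m|\le Ch^\beta$ on $\mathcal W$.

The quantity $\tau(\psi)$ is the supremum of $F(\psi g)$ over $g=t^Tq$ with $t\perp\mathbf 1$ and $\|t\|_L\le1$. Such a $g$ is a function of $y$ bounded by $\rho^{1/2}$. By the definition of $\mathcal F_\Lambda$, the functions $E(g|\mathbf x)$ and $E[\{Y-m(\mathbf x)\}g|\mathbf x]$ have Hölder norm $O(\rho^{1/2})$. Apply (C.1) to $(\mathbf x-\mathbf x_0)^lE(g|\mathbf x)$ and to the second function. For any bandwidth $h\to0$, we get

$$\tau(K_k^*U_l)=O(\rho^{1/2}h^{|k|-|l|}),\qquad\tau(K_0^*U_l)=O(\rho^{1/2}h^{\beta-|l|})\quad(l\ne0),$$

$$\tau(\Psi_k)=O(\rho^{1/2}h^{|k|}),\qquad F(\Psi_0g)=t^TA_0+O(\rho^{1/2}h^\beta).\tag{C.2}$$

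The last relation gives $\tau(\Psi_0)=\tau_0+O(\rho^{1/2}h^\beta)$.

With the stated bandwidth, $\sigma=O(h^\beta)$ for all these functions. Since $p<\beta$, Proposition A.1 shows that $h^{|l|-|k|}D_{kl}$ and $h^{-|k|}\kappa\hat F\Psi_k$ are $o_p(1)$. Solving (B.2) in the rescaled coordinates gives $\hat\alpha_l-\alpha_l=o_p(h^{|l|})$. Also $D_{0l}=O_p(h^{\beta-|l|})$ for $l\ne0$. Row zero of (B.2) now yields

$$\hat\alpha_0-\alpha_0=T(\Psi_0)+o_p(h^\beta+\tau_0).\tag{C.3}$$

As $\alpha_0-m(\mathbf x_0)=O(h^\beta)$, this proves (a).

(b) For bounded $g$, let $dF_t\propto(1+tg)\,dF$. Then

$$m_{F_t}(\mathbf x_0)-m(\mathbf x_0)=\frac{t\,E[\{Y-m(\mathbf x_0)\}g|\mathbf x_0]}{1+tE(g|\mathbf x_0)},\qquad\frac{dG_{j,t}}{dG_j}=1+\frac{t(g-G_jg)}{1+tG_jg}.\tag{C.4}$$

If $|tg|\le1/2$, the likelihood ratio of the data has second moment at most $\exp\{4t^2\sum_j\operatorname{var}g(Z_j)\}$.

When $\tau_0\ge h^\beta$, take $g=A_0^TL^+q/\tau_0$. Then $|g|\le\rho^{1/2}$ and $\sum_j\operatorname{var}g(Z_j)=A_0^TMA_0/\tau_0^2\le1$. The shift in (C.4) is $t\tau_0\{1+o(1)\}$.

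Otherwise take $g=h^\beta y\,\vartheta\{(\mathbf x-\mathbf x_0)/h\}$, with $\vartheta$ smooth, compactly supported and $\vartheta(0)=1$. Then $\sum_j\operatorname{var}g(Z_j)\le NF(g^2/J)\le C$. The shift is $th^\beta\operatorname{var}(Y|\mathbf x_0)\{1+o(1)\}$.

In both cases $F'=F_t$ belongs to $\mathcal F_{2\Lambda}$ for a small fixed $t>0$ and large $N$. The two targets differ by at least $c\varepsilon_N$. Every event $\mathcal E$ satisfies $\Pr_{F'}(\mathcal E)\le C\Pr_F(\mathcal E)^{1/2}$, and (b) follows.

(c) Use the first choice of $g$, and let $T'=\sum_j\{g(Z_j)-G_jg\}$. We know that $\operatorname{var}T'\le1$ and $\operatorname{var}T(\Psi_0)\sim\tau_0^2$. By (B.1) and (C.2), their covariance is $\tau_0\{1+o(1)\}$. Hence $T'-T(\Psi_0)/\tau_0\to0$ in mean square, and $T'\to\mathcal N(0,1)$.

The summands of $T'$ are uniformly small. By (C.4), the log likelihood ratio is therefore $tT'-t^2/2+o_p(1)$ along bounded sequences $t$. For such experiments, the local asymptotic minimax theorem (van der Vaart and Wellner (1996, Theorem 3.11.5)) states that every estimator $\tilde t$ satisfies

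$$\sup_{t_0}\liminf_N\sup_{|t|\le t_0}E_t\mathcal L(\tilde t-t)\ge E\mathcal L\{\mathcal N(0,1)\}.$$

With the shift in (C.4), this is the asserted bound. By (C.3) and Le Cam's third lemma, $\{\hat\alpha_0-m_{F_t}(\mathbf x_0)\}/\tau_0\to\mathcal N(0,1)$ under $F_t$ along every bounded sequence $t$. This gives equality. ∎

**Proof of Theorem 5.1.** Put $\pi_a=\Pr(Y\in I_a)\asymp1/s$. Sample $a$ has normalizing constant $\pi_{a-1}+\pi_a$, so $J\asymp1$. The network is a path with conductances

$$c_{a,a+1}=\frac Ns\cdot\frac{\pi_a}{\pi_{a-1}+2\pi_a+\pi_{a+1}}\asymp\frac Ns.$$

Proposition 2.1(a) gives $\rho+\eta^2=O(s^2/N)$.

The quantity $\tau_0^2$ is the energy of the current with sources $A_0$. The sum of the $q_j$ over the first $a$ samples equals one to the left of $I_a$ and zero to its right. So the current through edge $(a,a+1)$ is $\Phi(a/s)+O(1/s)$, and

$$\tau_0^2=\sum_{a=1}^{s-1}c_{a,a+1}^{-1}\{\Phi(a/s)+O(1/s)\}^2.$$

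The function $\Phi$ is uniformly Lipschitz, and $-\int_0^1\Phi=\operatorname{var}(Y|\mathbf x_0)\ge c$. Hence $\tau_0^2\asymp s^2/N$. For a fixed continuous density of $Y$, we have $c_{a,a+1}\sim N/(4s)$ uniformly, which gives the constant.

By (C.2), $(\Sigma_{\rm cal})_{00}\sim\tau_0^2$. Also $\tau^2=O(\rho)=O(\tau_0^2)$. Theorems 3.1(b) and 3.2(b) now give (a).

The upper bound in (b) is Theorem 4.1(a). It is uniform over $\mathcal F_\Lambda$ because $F$ may depend on $N$. The lower bound is Theorem 4.1(b) applied at the uniform distribution, which lies in $\mathcal F_1$.

For (c), use (C.4) with uniform $F$, $g=y$ and $t=1/2$. Then $F_t\in\mathcal F_2$ and the targets differ by a constant. The sum $\sum_j\operatorname{var}Y_j\le N/s^2$ is bounded along a subsequence, so the two-point argument above applies. ∎

**Proof of Theorem 5.2.** (a) Proposition 2.1(b) gives A3 and $r=O(s_*/N)$. We have $E(|\Psi_k|\,|\,Y)\le C$ and $Fq_i=G_i(J)/N\le C/N$. So every entry of $F(\Psi_kq)$ is $O(1/N)$, and $\tau^2\le C/(N\gamma)$. Hence

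$$Nh^d\{(1+\eta^2)\tau^2+r^2\}=O(h^d+s_*^2h^d/N),$$

and Theorem 3.2(a) applies.

(b) Direct calculation gives $1/J=1/2+1_{[y<1/2]}$ and $s_*=2s'$. Each outer sample is joined to the central one by the conductance $n/3$. If $u$ is constant on samples, with value $u_c$ on the central one, then $\|u\|_L^2=\frac13\sum_j(u_j-u_c)^2$. The matrix $P$ vanishes on the orthogonal complement of such vectors, so $\gamma\ge1/3$.

Let $N_a$ be the number of central observations in $I_a$. Let $n(1+\epsilon_a)/2$ be the number of observations of sample $a$ in $I_a+1/2$. By Bernstein's inequality, $\max_a|N_a/n-1|$ and $\max_a|\epsilon_a|$ are $o_p(1)$.

The likelihood factors into a multinomial term for the $N_a$, a binomial term for each outer sample, and within-cell terms, all with variation independent parameters. Thus $\hat F$ gives $I_a$ and $I_a+1/2$ masses proportional to $N_a$ and $N_aO_a$, where

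$$O_a=\frac{1+\epsilon_a}{1-\epsilon_a}=1+2\epsilon_a+\frac{2\epsilon_a^2}{1-\epsilon_a}.$$

Within a cell the mass is shared equally among the observations. The total $\sum_aN_a(1+O_a)$ is $N\{1+o_p(1)\}$, and $\max_j\hat p_j=O_p(1/N)$.

Let $t_a$ be the midpoint of $I_a$. Given the counts, the positions within cells are independent and uniform. So replacing them by midpoints changes $\hat FY$ by $O_p(N^{-1/2})$, and

$$\hat FY-\frac12=\frac{\sum_aN_a(2t_a-\frac12)+\sum_aN_at_a(O_a-1)}{N\{1+o_p(1)\}}+O_p(N^{-1/2}).$$

The first sum and $\sum_aN_at_a\epsilon_a$ are centered and $O_p(N^{1/2})$. By the law of large numbers,

$$2\sum_a\frac{N_at_a\epsilon_a^2}{1-\epsilon_a}=\{1+o_p(1)\}\frac{s'}{2}.$$

This proves the first expansion.

Given the responses, the $\hat p_j$ are fixed and the $\mathbf X_j$ are independent and uniform. Conditional means and variances give $\hat F(K^*U^T)=I+o_p(1)$ and $\hat F\{K^*(Y-\hat FY)\}=O_p\{(Nh^d)^{-1/2}\}$. Hence $\hat\alpha_0-\hat FY=O_p\{(Nh^d)^{-1/2}\}$. Since $\alpha_0=m(\mathbf x_0)=1/2$, the second expansion and the last assertion follow. ∎
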